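# How Many Models Must an Arena Keep Online? The Cost of Retirement in Pareto Frontier Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Arenas evaluate language models against one another, so a model that is taken offline is also lost as a reference for later arrivals. We ask what this costs when the goal is the Pareto frontier of $K$ models on $d$ objectives and only $M$ models can be online at once. Comparisons follow the multi-objective Bradley–Terry model with score range $2B$ and classification gap $\Delta$. With one objective, two slots suffice and the range plays no role. With $d\ge2$, write $M=(q-1)d+s$ with $1\le s\le d$. For large $K$ and small error probability $\delta$, we show that the minimax number of comparisons is, up to universal constants,

$$\frac{K}{\Delta^2}\left[d+\Big(\frac{d\,e^{2B}}{s}\Big)^{1/q}\right]\log\frac1\delta .$$

The upper bound is attained by *Landmark–Core Retirement (LCR)*, which changes its reference models a number of times that is bounded independently of $K$. We also give bounds for short streams and moderate $\delta$.

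## 1 Introduction

A preference vote measures the difference between two models and says nothing about either one alone. If one of them is much stronger, nearly every vote goes the same way and carries little information. An arena therefore needs opponents of suitable strength, on every objective, for each new model. Hosting is costly, however, and real arenas retire many of their models (Singh et al., 2025).

Shan, Ai and Ren (2026) formulated Pareto frontier identification from objective-specific Bradley–Terry comparisons. Their algorithm, VB-EGE, draws opponents from all $K$ models until it stops, including those it has already eliminated. They mention evolving arenas as a direction for future work. This raises a basic question: how many models must stay online, and what is the price of keeping fewer?

Table 1 previews the answer. Going from two slots to $d$ saves only a factor of order $d$. The next slot halves the exponent.

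| Objectives | Slots $M$ | Cost per model |
|---|---|---|
| $d=1$ | $M\ge2$ | $1$ |
| $d\ge2$ | $2\le M\le d$ | $d+de^{2B}/M$ |
| $d\ge2$ | $M=d+1$ | $d+\sqrt d\,e^{B}$ |
| $d\ge2$ | $M=qd$ | $d+e^{2B/q}$ |
| $d\ge2$ | $M\ge d(1+2B/\log d)$ | $d$ |

*Table 1: Minimax cost in units of $\Delta^{-2}\log(1/\delta)$, up to universal constants, for large $K$ as $\delta\downarrow0$.*

### 1.1 Problem formulation

Model $i\in[K]$ has an unknown score vector $\theta_i\in\mathbb R^d$. A query $(i,j,r)$ reports a win for $i$ with probability $\sigma(\theta_{i,r}-\theta_{j,r})$, using fresh randomness, where $\sigma(x)=1/(1+e^{-x})$. Model $j$ *dominates* $i$ if $\theta_{j,r}>\theta_{i,r}$ for all $r$. The frontier $\mathcal P(\theta)$ is the set of undominated models.

Let $w(i,j)=\max_r(\theta_{i,r}-\theta_{j,r})$. The class $\Theta_{B,d}(\Delta)$ consists of the instances satisfying three conditions.

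- **(R)** $|\theta_{i,r}-\theta_{j,r}|\le2B$ for all $i,j,r$.
- **(G1)** For each $i\notin\mathcal P(\theta)$, some $j$ has $\theta_{j,r}\ge\theta_{i,r}+\Delta$ for all $r$.
- **(G2)** For each $i\in\mathcal P(\theta)$ and $j\ne i$, we have $w(i,j)\ge\Delta$.

This is the gap-separated class of Shan et al., since (G1) and (G2) together say that all their classification gaps are at least $\Delta$. Throughout, $0<\Delta\le\min\{1,B\}$, $0<\delta<1/3$ and $M\ge2$.

**Definition 1.1 ($M$-slot algorithm).** Models become available in the order $1,\dots,K$. At each step the algorithm may admit the next model if fewer than $M$ are *live*, query two live models, retire a live model permanently, or stop and output a subset of $[K]$. It may be randomized. It knows $K,d,M,B,\Delta,\delta$, remembers all outcomes, and may include retired models in its output.

An algorithm is *$\delta$-correct* if, on every instance of the class, it stops and outputs $\mathcal P(\theta)$ with probability at least $1-\delta$. Let $\tau$ be its number of queries. We study the minimax quantile

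$$\mathbf Q^M=\inf\ \sup_{\theta\in\Theta_{B,d}(\Delta)}\ \inf\{T:\mathbb P_\theta(\tau\le T)\ge1-\delta\},$$

where the first infimum is over $\delta$-correct $M$-slot algorithms.

Without a slot limit, Shan et al. prove an upper bound of order $dKe^{4B}\Delta^{-2}$ up to logarithms. Their Theorem 3.2 gives a lower bound that applies to every $M$:

$$\mathbf Q^M\ge\frac{d(K-1)}{\Delta^2}\,\mathrm{kl}(1-2\delta,\delta).\tag{1}$$

Here $\mathrm{kl}$ is binary relative entropy, and $\mathrm{kl}(1-2\delta,\delta)\ge\frac12\log(1/\delta)$ for $\delta\le0.01$.

### 1.2 Our contributions

Define

$$q=\lceil M/d\rceil,\qquad s=M-(q-1)d,\qquad \Gamma_M=d+\big(de^{2B}/s\big)^{1/q}.$$

First, we give an $M$-slot algorithm whose amortized cost per model is $O(\Gamma_M\Delta^{-2}\log(Kd/\delta))$. Each replacement of a reference model adds estimation error, so replacements must be rare. The main step is a covering argument: once expensive newcomers fill the roster, they can take over the role of a larger number of older models.

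Second, we prove a lower bound that matches this cost up to universal constants as $\delta\downarrow0$. It shows that exponential dependence on the range is unavoidable when slots are scarce and $d\ge2$. The hard instances have only $M$ or $M+1$ frontier models.

Third, we treat moderate parameters. The exponent $2B/q$ remains correct for polynomially small $\delta$, and it holds for all $K\ge6M$ when $s\ge2$. At constant $\delta$, the lower bound holds with $3M$ in place of $M$.

### 1.3 Related work

**Pareto identification.** Auer et al. (2016) and Kone et al. (2024) study Pareto sets under vector rewards, and the gaps above come from that literature. Comparison feedback is treated by Groz et al. (2020) under constant noise, by Shan et al. (2026) under Bradley–Terry noise, and by Cheng et al. (2027) without transitivity. All of these allow any item to be queried at any time.

**Exploration with limited memory.** Definition 1.1 adapts the streaming model of Assadi and Wang (2020). They show that storing one extra item suffices to find the best coin, or the best item under constant-noise comparisons, at the optimal sample complexity. Jin et al. (2021) obtain single-arm memory for approximate top-$k$ identification. In those models a stored number, or any stored opponent, is an adequate reference. In ours, the value of a reference depends exponentially on its distance from the newcomer. To our knowledge, the resulting trade-off has not been studied.

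**Range and retirement.** Dependence on the score range is familiar in Bradley–Terry estimation (Shah et al., 2016). Khosravi and Huo (2026) retire models from evaluation once their status is certified, without a capacity constraint. Our threshold rules for keeping representatives follow incremental clustering (Charikar et al., 2004). Sending a type of model that is currently absent is the classical paging adversary (Sleator and Tarjan, 1985).

## 2 Landmark–Core Retirement (LCR)

LCR estimates each newcomer against nearby live models. It then applies a deterministic rule to the estimates to decide whom to retire. In this section $d\ge2$.

**Notation.** The letters $c,C$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide such constants. Only score differences matter, so we normalize $\theta_1=0$. The *roster* is the set of models kept live between arrivals. Set

$$R=2B+\tfrac12,\qquad \gamma=1+\log\Gamma_M,\qquad \beta=\gamma-\log(d/s),\qquad N=dM(4B+2).$$

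The definition of $\Gamma_M$ gives

$$1\le\beta\le\gamma,\qquad R<(q-1)\gamma+\beta,\qquad ed\le e^\gamma,\qquad de^\beta=se^\gamma.\tag{2}$$

### 2.1 Measuring a newcomer

Each subroutine call below is allowed failure probability $\eta=\delta/(4Kd)$.

The first subroutine uses inverse sampling (Haldane, 1945). For $\varepsilon\in(0,1]$, the procedure $\mathrm{Est}(x,a,r;\varepsilon)$ queries $(x,a,r)$ until each side has won $n=\lceil C\varepsilon^{-2}\log(1/\eta)\rceil$ times. It returns $\log(T_a/T_x)$, where $T_x$ and $T_a$ are the times of the $n$th wins of $x$ and $a$.

**Lemma 2.1 (Inverse sampling).** *Let $\mu=\theta_{x,r}-\theta_{a,r}$. With probability at least $1-\eta$, $\mathrm{Est}$ returns a value within $\varepsilon$ of $\mu$ and uses at most $4ne^{|\mu|}$ queries.*

The second subroutine is noisy binary search in the formulation of Karp and Kleinberg (2007). We use the following case of Theorem 1.1 of Gretta and Price (2024).

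**Lemma 2.2 (Noisy search).** *Given coins with unknown biases $0=p_0\le p_1\le\dots\le p_{k+1}=1$, $O(\log((k+2)/\eta))$ flips suffice to find, with probability at least $1-\eta$, an index $i$ such that $[p_i,p_{i+1}]$ meets $(0.3,0.7)$.*

Every roster member $a$ carries a precise *calibrated* score $\hat\theta_a$. The procedure $\mathrm{Locate}(x,r)$ has three steps.

1. Select a maximal set of roster members whose calibrated scores on $r$ are pairwise at least $1$ apart, and sort it.
2. Apply Lemma 2.2 to the coins "$a$ beats $x$ on $r$", padded with simulated coins of bias $0$ and $1$. The real endpoints of the returned interval are the one or two *candidates*.
3. Run $\mathrm{Est}(x,a,r;\Delta/8)$ for the candidates in alternation until one call finishes. Return its output plus the corresponding $\hat\theta_{a,r}$.

We denote the result by $z_{x,r}$. These values are never revised.

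### 2.2 Choosing whom to retire

Write $\mathrm{dist}_r(x,S)=\min_{a\in S}|z_{x,r}-z_{a,r}|$. The rule maintains a set $\mathcal L$ of *landmarks*, which need not be live. A set $S$ *covers $\mathcal L$ on $r$* if $\mathrm{dist}_r(y,S)\le\gamma$ for every $y\in\mathcal L$. It is a *cover* if this holds for every $r$.

The roster consists of a cover $\mathcal C$, called the *core*, and a set $\mathcal G$ of *guests*. Initially $\mathcal L=\mathcal C=\{1\}$ and $\mathcal G=\varnothing$. A newcomer $x$ falls under the first applicable case below.

- **Novel:** $\mathrm{dist}_r(x,\mathcal L)>1$ for some $r$. Add $x$ to $\mathcal L$, replace $\mathcal C$ by an inclusion-minimal cover contained in $\mathcal C\cup\{x\}$, and empty $\mathcal G$.
- **Routine:** $\sum_r e^{\mathrm{dist}_r(x,\mathcal C\cup\mathcal G)}\le40e^\gamma$. Leave the roster unchanged.
- **Guest:** add $x$ to $\mathcal G$. If now $|\mathcal C\cup\mathcal G|=M$, *compress*.

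To compress, pick any $a_0\in\mathcal C$ and put $F=\mathcal G\cup\{a_0\}$. For each $r$, choose an inclusion-minimal $A_r\subseteq\mathcal C\setminus\{a_0\}$ such that $F\cup A_r$ covers $\mathcal L$ on $r$. Replace $\mathcal C$ by $F\cup\bigcup_rA_r$, and empty $\mathcal G$.

**Lemma 2.3 (The roster rarely changes).** *Suppose that each coordinate of $z_1,z_2,\dots$ stays in an interval of length $R$. Then the roster never has more than $M-1$ members, and at most $N$ newcomers are not routine.*

The proof is in Appendix A.1. Its main claim is that compression strictly shrinks the core, even though every guest joins it.

### 2.3 The complete procedure

**Algorithm 1 (LCR).** Admit model $1$ and set $z_1=\hat\theta_1=0$. For $x=2,\dots,K$:

1. Admit $x$ and set $z_{x,r}=\mathrm{Locate}(x,r)$ for every $r$.
2. If $x$ is not routine, choose any roster member $a$ and set $\hat\theta_{x,r}=\hat\theta_{a,r}+\mathrm{Est}(x,a,r;\Delta/(8N))$ for every $r$.
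3. Update $\mathcal L,\mathcal C,\mathcal G$ as in Section 2.2, and retire all live models outside $\mathcal C\cup\mathcal G$.

Return $\mathcal P(z)$. If no slot is free at an admission, stop with an arbitrary answer.

## 3 Theoretical guarantees

### 3.1 Upper bound

**Theorem 3.1 (Amortized upper bound).** *Let $d\ge2$ and $K_0=N^3de^{2B}$. For every $\theta\in\Theta_{B,d}(\Delta)$, with probability at least $1-\delta$, LCR returns $\mathcal P(\theta)$ and*

$$\tau\le C\,\frac{K\Gamma_M+K_0}{\Delta^2}\log\frac{Kd}{\delta}.$$

The term $K_0$ pays for calibration and does not depend on $K$. Simpler rules avoid it.

**Proposition 3.2 (Bounds without a calibration term).**

*(i) If $d=1$, then $\mathbf Q^2\lesssim K\Delta^{-2}\log(K/\delta)$.*

*(ii) For every integer $k\ge1$ with $(k-1)d+2\le M$,*

$$\mathbf Q^M\lesssim\frac{kd\,Ke^{2B/k}}{\Delta^2}\log\frac{kdK}{\delta}.$$

Part (i) is the standard champion rule. With $k=1$, part (ii) shows that two slots already improve on the $e^{4B}$ dependence of the worst-case guarantee for VB-EGE, which uses $K$ slots. When $s\ge2$ we may take $k=q$.

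### 3.2 Lower bound

**Theorem 3.3 (Minimax lower bound).** *Let $d\ge2$ and $K\ge6M$, and put $U=K\Delta^{-2}\log(1/\delta)$.*

*(a) If $\delta\le M^{-8K}$, then $\mathbf Q^M\ge c\,\Gamma_MU$.*

*(b) If $\delta\le36^{-4}$, then $\mathbf Q^M\ge c\,\Gamma_{3M}U$.*

*(c) If $\delta\le M^{-36}$, then $\mathbf Q^M\ge M^{-C}\Gamma_MU$.*

The construction in Appendix A.1 explains the formula for $\Gamma_M$. A model costs about $\Lambda$ to measure if it is at distance $\log\Lambda$ from all live models on one objective. The same holds if it is at distance $\log(\Lambda s/d)$ on each of $d/s$ objectives. We create $(q-1)d$ types of the first kind and $s$ types of the second. They fit within the range when

$$(q-1)\log\Lambda+\log(\Lambda s/d)=2B,$$

that is, when $\Lambda=\Gamma_M-d$. There are $M$ types in total, so one is absent at every admission.

**Corollary 3.4 (Minimax rate).** *Let $d\ge2$.*

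*(i) If $K\ge K_0$ and $\delta\le M^{-8K}$, then*

$$\mathbf Q^M\asymp\frac{K}{\Delta^2}\left[d+\Big(\frac{de^{2B}}{s}\Big)^{1/q}\right]\log\frac1\delta .$$

*(ii) Let $K\ge6M$ and $\delta\le M^{-36}$, and suppose $s\ge2$ or $K\ge K_0$. Then $\mathbf Q^M$ equals $Ke^{2B/q}\Delta^{-2}\log(1/\delta)$ up to a factor $(dM)^{O(1)}\log K$.*

The corollary also locates the point at which retirement becomes free. If $M\ge d(1+2B/\log d)$, then $\Gamma_M\le2d$, and the rate agrees with the unconstrained lower bound (1). Conversely, $\Gamma_M\le Cd$ requires $\lceil M/d\rceil\ge2B/\log(Cd)$. Thus the threshold has order $dB/\log d$ when $B\ge\log d$.

## 4 Limitations and future work

The match up to universal constants requires a long stream and very small $\delta$. At constant $\delta$, our bounds leave the interval between $\Gamma_{3M}$ and $\Gamma_M\log K$. They agree up to the logarithm when $M\le d/3$, but we do not know how much random retirement can save in general. For $s=1$, we also do not know whether the exponent $2B/q$ is attainable on short streams.

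Our results are worst-case and theoretical. They assume that $B$ and $\Delta$ are known, and we have not optimized constants or run experiments. Finally, our learner chooses whom to retire. Retirements imposed by model providers would call for a different analysis.

## References

- Assadi, S. and Wang, C. (2020). Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*.
- Auer, P., Chiang, C.-K., Ortner, R. and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- Charikar, M., Chekuri, C., Feder, T. and Motwani, R. (2004). Incremental clustering and dynamic information retrieval. *SIAM J. Comput.* 33.
- Cheng, J., Lai, S., Xie, T. and Huang, X. (2027). Multi-objective dueling bandits for fixed-confidence Pareto set identification. arXiv:2612.43351.
- Gretta, L. and Price, E. (2024). Sharp noisy binary search with monotonic probabilities. *ICALP*; arXiv:2311.00840.
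- Groz, B., Mallmann-Trenn, F., Mathieu, C. and Verdugo, V. (2020). Skyline computation with noisy comparisons. *IWOCA*.
- Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.
- Jin, T., Huang, K., Tang, J. and Xiao, X. (2021). Optimal streaming algorithms for multi-armed bandits. *ICML*.
- Karp, R. M. and Kleinberg, R. (2007). Noisy binary search and its applications. *SODA*.
- Khosravi, H. and Huo, X. (2026). Rank confidence sequences: Anytime-valid leaderboards. arXiv:2609.32211.
- Kone, C., Kaufmann, E. and Richert, L. (2024). Bandit Pareto set identification: The fixed budget setting. *AISTATS*.
- Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. J. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR* 17.
- Shan, L. T., Ai, J. and Ren, Z. (2026). Beyond scalar leaderboards: Adaptive sampling for Pareto frontier identification in multi-objective LLM arenas. arXiv:2610.27447.
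- Singh, S. et al. (2025). The leaderboard illusion. arXiv:2504.20879.
- Sleator, D. D. and Tarjan, R. E. (1985). Amortized efficiency of list update and paging rules. *Commun. ACM* 28.

## Appendix A Technical proofs

### A.1 Supporting results

#### A.1.1 Inverse sampling

*Proof of Lemma 2.1.* Let $p=\sigma(\mu)$. For integers $t$, the event $T_x>t$ says that a $\mathrm{Bin}(t,p)$ count is less than $n$. Multiplicative Chernoff bounds give

$$\mathbb P\big(|\log(pT_x/n)|>\varepsilon/2\big)\le2e^{-cn\varepsilon^2}.$$

The same bound holds for $(1-p)T_a/n$. Outside these two events, $\log(T_a/T_x)$ is within $\varepsilon$ of $\log(p/(1-p))=\mu$. Moreover, $\max\{T_x,T_a\}\le e^{1/2}n(1+e^{|\mu|})\le4ne^{|\mu|}$. ∎

#### A.1.2 Analysis of the retirement rule

Fix an objective and identify each model with its $z$-coordinate on that objective. All these points lie in an interval of length $R$.

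**Lemma A.1 (Spacing).** *Let $P\ne\varnothing$ and $A$ be disjoint sets of models, and let $0\le\lambda\le\gamma$. Assume:*

1. *Each $a\in A$ has a landmark $y_a$ within $\gamma$ of $a$ and farther than $\gamma$ from every other member of $P\cup A$.*
2. *The members of $P$ are pairwise at least $\lambda$ apart, and all but at most one of them are at distance at least $\lambda$ from $A$.*

*Then $|A|\gamma+(|P|-1)\lambda\le R$. In particular, $|A|\le q-1$.*

*Proof.* Sort $P\cup A$. If $a\in A$ has a predecessor $a^-$, then $a^-\le a\le y_a+\gamma$, so condition 1 forces $a^-<y_a-\gamma$. Likewise, a successor satisfies $a^+>y_a+\gamma$. Hence a step from $a^-$ to $a^+$ has length greater than $2\gamma$.

Consider consecutive members $a_0,a_{t+1}$ of $P$, with $a_1,\dots,a_t\in A$ between them. We claim that $a_{t+1}-a_0\ge t\gamma+\lambda$.

- If $t=0$, this is condition 2.
- If $t$ is odd, the steps $a_0,a_2,\dots,a_{t+1}$ have total length at least $(t+1)\gamma$.
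- If $t>0$ is even, we may assume by symmetry that $a_1-a_0\ge\lambda$. The steps $a_1,a_3,\dots,a_{t+1}$ add at least $t\gamma$.

Next let $a_0$ be the last member of $P$, followed by $a_1,\dots,a_t\in A$. If $t$ is even, then $a_t-a_0\ge t\gamma$. If $t$ is odd, then $a_{t-1}-a_0\ge(t-1)\gamma$ and $y_{a_t}-a_{t-1}>\gamma$. In both cases the interval extends at least $t\gamma$ beyond $a_0$. The left end is symmetric.

Adding these lengths proves the inequality. The last claim follows because $R<q\gamma$ by (2). ∎

*Proof of Lemma 2.3.* The core is always a cover, by construction. We show inductively that

$$|\mathcal C|\le\max\{1,(q-1)d\}\le M-1.\tag{3}$$

*Step 1: minimal covers satisfy (3).* Let $S$ be an inclusion-minimal cover. Let $E_r$ consist of those $a\in S$ that are the only member of $S$ within $\gamma$ of some landmark on $r$. Minimality gives $S=\bigcup_rE_r$.

Suppose $E_r=S$ for some $r$. Apply Lemma A.1 with $\lambda=0$, one member of $S$ as $P$, and the rest as $A$. This gives $|S|\le q$, which implies (3) because $d\ge2$. Otherwise, for each $r$, take $A=E_r$ and let $P$ be one member of $S\setminus E_r$. Then $|E_r|\le q-1$, so $|S|\le(q-1)d$.

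*Step 2: compression strictly shrinks the core.* Let $g=|\mathcal G|=M-|\mathcal C|$ just before a compression. By (3), $g\ge s$ if $q\ge2$, and $g=s-1\ge s/2$ if $q=1$.

For $x\in\mathcal G$, let $D_{x,r}$ be its distance on $r$ to $\mathcal C$ and the earlier guests. Neither $\mathcal C$ nor $\mathcal L$ has changed since the first current guest arrived. Guests are neither novel nor routine, so

$$D_{x,r}\le\gamma+1,\qquad\sum_re^{D_{x,r}}>40e^\gamma.\tag{4}$$

Fix $r$ and $0<\lambda\le\gamma$, and take $P=\{a_0\}\cup\{x\in\mathcal G:D_{x,r}\ge\lambda\}$ and $A=A_r$. Condition 1 of Lemma A.1 follows from the minimality of $A_r$. Condition 2 follows from the definition of $D_{x,r}$, with $a_0$ as the possible exception. Therefore $k_r:=q-1-|A_r|\ge0$, and (2) gives

$$\#\{x\in\mathcal G:D_{x,r}\ge\lambda\}\le V_r/\lambda,\qquad\text{where }V_r:=k_r\gamma+\beta.$$

This count is zero for $\lambda>V_r$. Put $b=\min\{\gamma,V_r\}\ge1$. We use the inequality $\int_1^be^\lambda\lambda^{-1}d\lambda\le2e^b/b$, which follows from monotonicity of the integrand for $b\le2$ and by differentiation for $b\ge2$. It yields

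$$\sum_{x\in\mathcal G}e^{\min\{D_{x,r},\gamma\}}\le eg+V_r\int_1^b\frac{e^\lambda}{\lambda}\,d\lambda\le eg+2e^\beta+4k_re^\gamma.$$

For the last inequality, $V_r=b=\beta$ when $k_r=0$, while $b=\gamma$ and $V_r\le2k_r\gamma$ when $k_r\ge1$.

Now sum over $r$ and use (2), (4) and $s\le2g$:

$$40ge^\gamma<e\Big(edg+2de^\beta+4e^\gamma\sum_rk_r\Big)\le e\cdot e^\gamma\Big(5g+4\sum_rk_r\Big).$$

Hence $\sum_rk_r>2g$. The new core therefore has size at most

$$g+1+(q-1)d-\sum_rk_r<(q-1)d+1-g\le M-g=|\mathcal C|.$$

Steps 1 and 2 prove (3). Since a full roster is compressed immediately, at most $M-1$ models remain after each arrival.

*Step 3: counting.* Model $1$ and the newcomers that are novel because of objective $r$ are pairwise more than $1$ apart on $r$. There are thus at most $dR$ novel arrivals. Each increases $|\mathcal C|$ by at most one, and each compression decreases it. So there are at most $dR$ compressions.

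These events divide the stream into at most $2dR+1$ periods, each with at most $M-1$ guests. The number of non-routine newcomers is at most

$$dR+(2dR+1)(M-1)\le(2dR+1)M\le N.\qquad∎$$

#### A.1.3 The hard instances

Let $d\ge2$, and fix integers $n\ge2$ and $H\ge1$. In this subsection, $q$ and $s$ are defined by $n=(q-1)d+s$ with $1\le s\le d$. Put $\Lambda=\Gamma_n-d$ and assume $\Lambda\ge e^{6H}d$. Define

$$\omega=H\Delta,\qquad\ell_0=\log(\Lambda s/d)-3H,\qquad\ell_1=\log\Lambda-3H.$$

Then $3\omega\le3H\le\ell_0\le\ell_1$ and $\ell_0+(q-1)\ell_1=2B-3qH$.

There are $n$ *types*. Type $u$ has a level $j_u$ and owns a set $O_u$ of objectives. At level $0$ there are $s$ types, owning disjoint sets of size $\lfloor d/s\rfloor$. At each level $1,\dots,q-1$ there are $d$ types, one owning each single objective. Set

$$v_{u,r}=\begin{cases}3q\omega+\ell_0+j_u\ell_1,&r\in O_u,\\ 3(q-j_u)\omega,&r\notin O_u.\end{cases}$$

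Let $\ell(u)=\ell_0$ at level $0$ and $\ell(u)=\ell_1$ otherwise. From the definitions, for $u'\ne u$ and $r\in O_u$,

$$|v_{u,r}-v_{u',r}|\ge\ell(u),\qquad|O_u|e^{\ell(u)}\ge\tfrac12e^{-3H}\Lambda.\tag{5}$$

In the instance $\theta$, the first $n$ models are *leaders*, one with each score $v_u$. The other $K'=K-n$ models are *followers*. A follower $i$ of type $u$ has a *depth* $h_i\in[H]$ and score $v_u-h_i\Delta\mathbf 1$. The types and depths will be chosen later.

A *group* $W$ is a nonempty set of followers of one type $u$ in which the minimum depth $h_W$ is attained exactly once. For $r\in O_u$, the alternative $\theta^{W,r}$ raises coordinate $r$ of every member of $W$ by $(h_W+1)\Delta$.

**Lemma A.2 (Admissibility).** *Both $\theta$ and $\theta^{W,r}$ belong to $\Theta_{B,d}(\Delta)$, and their frontiers differ.*

*Proof.* In both instances, every model is within $\omega$ of its leader in each coordinate. The leaders' coordinates lie in $[3\omega,\,3q\omega+2B-3qH]$. Since $\omega\le H$, condition (R) holds.

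We next check that $\max_t(v_{u,t}-v_{u',t})\ge3\omega$ whenever $u\ne u'$. If $O_u\not\subseteq O_{u'}$, use an objective in $O_u\setminus O_{u'}$. Otherwise the two levels differ. If $j_u>j_{u'}$, use an objective in $O_u$. If $j_u<j_{u'}$, then $O_{u'}$ is a singleton, and we use an objective outside it, which exists because $d\ge2$.

Let $S$ be the set of leaders. In the alternative, add to $S$ the member of $W$ with minimum depth. This member exceeds its leader by $\Delta$ on $r$ and trails it by at least $\Delta$ on the other objectives. Thus, in both instances, $w(a,a')\ge\Delta$ for all distinct $a,a'\in S$.

Every model outside $S$ equals some member of $S$ minus $t\Delta\mathbf 1$, with $t\ge1$. It follows that $S$ is the frontier and that (G1) and (G2) hold. ∎

#### A.1.4 Change of measure

Call a group *sealed* in a run if none of its members is ever live together with a model of the same type outside the group.

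**Lemma A.3 (Cost of sealed groups).** *Consider an algorithm that makes at most $T$ queries and errs with probability at most $2\delta$ on every instance of the class. Let $\mathcal W$ be a family of groups in which each follower appears at most $m$ times. Suppose that under $\theta$, with probability at least $p$, at least $\rho|\mathcal W|$ of these groups are sealed. If $\delta\le(p\rho/6)^4$, then*

$$T\ge e^{-CH}\,\frac{\rho|\mathcal W|}{m}\,\frac{\Lambda}{\Delta^2}\log\frac1\delta.$$

*Proof.* Let $N_{W,r}$ count the queries on $r$ that involve a member of $W$. Draw $W$ uniformly from $\mathcal W$, let $u$ be its type, and draw $r$ uniformly from $O_u$. Each query is counted for at most $2m$ pairs $(W,r)$. By (5), in every run,

$$\mathbb E_{W,r}\big[N_{W,r}e^{-\ell(u)}\big]\le\frac{4me^{3H}T}{|\mathcal W|\Lambda}.$$

Put $\xi=8me^{3H}T/(\rho|\mathcal W|\Lambda)$. By Markov's inequality, $N_{W,r}e^{-\ell(u)}>\xi$ has probability at most $\rho/2$ over $(W,r)$.

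Averaging over runs, we find a fixed pair $(W,r)$ for which the event

$$E=\big\{\text{the output is }\mathcal P(\theta),\ \ W\text{ is sealed},\ \ N_{W,r}e^{-\ell(u)}\le\xi\big\}$$

satisfies $\mathbb P_\theta(E)\ge(p-2\delta)\rho/2\ge p\rho/4$. By Lemma A.2, $\mathbb P_{\theta^{W,r}}(E)\le2\delta$.

A query has different laws under the two instances only if it compares a member of $W$ with a nonmember on $r$. On $E$, that nonmember has another type. The logits $a$ under $\theta$ and $a'$ under $\theta^{W,r}$ then satisfy $|a-a'|\le2\omega$ and $|a'|\ge\ell(u)-2\omega$. Since $\log\sigma'$ is $1$-Lipschitz and $\sigma'(a')\le e^{-|a'|}$, the chi-square divergence of this query is

$$\frac{(\sigma(a)-\sigma(a'))^2}{\sigma'(a')}\le4\omega^2e^{4\omega}\sigma'(a')\le e^{CH}\Delta^2e^{-\ell(u)}.$$

Let $L_t$ be the likelihood ratio of $\theta$ to $\theta^{W,r}$ after $t$ queries, held constant after stopping. Let $\chi_t^2$ be the divergence of query $t$. Under $\theta$, the conditional mean of $L_t/L_{t-1}$ is $1+\chi_t^2$. Hence $L_t\exp(-\sum_{t'\le t}\chi_{t'}^2)$ is a supermartingale, and

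$$\mathbb E_\theta[\mathbf 1_EL_T]\le\exp(e^{CH}\Delta^2\xi).$$

The Cauchy–Schwarz inequality gives

$$(p\rho/4)^2\le\mathbb E_\theta[\mathbf 1_EL_T]\,\mathbb E_\theta[\mathbf 1_E/L_T]\le2\delta\exp(e^{CH}\Delta^2\xi).$$

The assumption on $\delta$ now implies $e^{CH}\Delta^2\xi\ge\frac12\log(1/\delta)$. Substituting $\xi$ proves the lemma. ∎

### A.2 Proofs of main results

#### A.2.1 Proof of Theorem 3.1

There are at most $4Kd$ subroutine calls. With probability at least $1-\delta$, all of them meet their guarantees, where an interrupted call is judged by its uninterrupted run. Work on this event.

*Accuracy.* We show by induction over arrivals that calibrated scores have coordinatewise error at most $\Delta/8$, and that the $z$-scores have error at most $\Delta/4$.

Assume this before $x$ arrives. The list formed by $\mathrm{Locate}$ is then in the true order, so Lemma 2.2 applies. By Lemma 2.1, $z_x$ has error at most $\Delta/8+\Delta/8$. Each coordinate of $z_1,\dots,z_x$ therefore lies in an interval of length $R$.

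Lemma 2.3, applied to this prefix, leaves a slot free for the next arrival. It also shows that at most $N$ newcomers have been calibrated. Each calibration adds error at most $\Delta/(8N)$ to an earlier calibrated score, which closes the induction.

Every estimated difference is thus accurate to $\Delta/2$. Conditions (G1) and (G2) give $\mathcal P(z)=\mathcal P(\theta)$.

*Cost.* Fix $x$ and $r$. By Lemma 2.2, the lower candidate has true score less than $\theta_{x,r}+1$, and the upper candidate has true score greater than $\theta_{x,r}-1$. Here the simulated endpoints count as $-\infty$ and $+\infty$.

So either a candidate is within $1$ of $x$, or the two endpoints bracket $x$ and the closest list member is a candidate. Every roster member is within $5/4$ of a list member in true score. In both cases, some candidate is within $\mathrm{dist}_r(x,\mathcal C\cup\mathcal G)+2$ of $x$ in true score. By Lemmas 2.1 and 2.2, $\mathrm{Locate}(x,r)$ costs at most

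$$C\,e^{\mathrm{dist}_r(x,\mathcal C\cup\mathcal G)}\,\Delta^{-2}\log(Kd/\delta).$$

Summing over $r$, a routine newcomer costs $O(\Gamma_M\Delta^{-2}\log(Kd/\delta))$. Each of the at most $N$ other newcomers costs $O(N^2de^{2B}\Delta^{-2}\log(Kd/\delta))$, including calibration. Adding these costs proves the theorem. ∎

#### A.2.2 Proof of Proposition 3.2

(i) Compare each newcomer with the stored champion $C\Delta^{-2}\log(K/\delta)$ times and keep the majority winner. The best model wins each vote with probability at least $\sigma(\Delta)\ge1/2+c\Delta$. By Hoeffding's inequality, it wins all its matches with probability at least $1-\delta$.

(ii) Put $\ell=2B/k$. For each objective, keep a list of permanent *anchors*, initially containing only model $1$. Compare each newcomer $x$ with each anchor $a$ on the list for $r$, using $Ce^\ell\Delta^{-2}\log(kdK/\delta)$ queries on $r$. Let $f_r(x,a)$ be the empirical log-odds clipped to $[-\ell-3,\ell+3]$.

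Except with probability $\delta/(kdK)$, this value is within $\Delta/4$ of the clipped true difference. For differences inside the clipping interval, this follows from Chernoff bounds for the win and loss counts. For differences outside it, use stochastic monotonicity and the bound at the nearer endpoint. Assume that all these estimates succeed.

Add $x$ to the list for $r$ if $|f_r(x,a)|>\ell+1$ for every anchor $a$ on that list. Retire $x$ if it joins no list. Anchors on one list are more than $\ell$ apart, so each list has at most $k$ members. Hence at most $1+(k-1)d\le M-1$ models remain live. If a list would exceed $k$ members, the algorithm aborts.

For each $x$ and $r$, there is an anchor $a$ on the list for $r$ with $|f_r(x,a)|\le\ell+1$. We allow $a=x$, with $f_r(x,x)=0$. Then $|\theta_{x,r}-\theta_{a,r}|\le\ell+5/4$, and every later model $y$ is compared with $a$ on $r$. Consequently, $f_r(y,a)-f_r(x,a)$ has the sign of $\theta_{y,r}-\theta_{x,r}$ whenever the latter has magnitude at least $\Delta$.

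Declare a model dominated if these signs place some other model above it on every objective. By (G1) and (G2), the answer is correct. There are at most $kdK$ matches, which gives the stated cost and confidence. ∎

#### A.2.3 Proof of Theorem 3.3

Take a $\delta$-correct $M$-slot algorithm with finite worst-case quantile $T$, and force it to stop after $T$ queries. When it stops, let it pass any remaining models through the slots without querying them. The modified algorithm admits every model and errs with probability at most $2\delta$.

In each part we specify $n$ and $H$. If $\Gamma_n-d<e^{6H}d$, the claimed bound follows from (1). Otherwise we use the construction of Appendix A.1.3, noting that $K'\ge\max\{n,K/2\}$. Call a follower *fresh* if no model of its type is live when it is admitted.

*Part (a).* Take $n=M$ and $H=1$, and let $\mathcal W$ consist of the single followers. Draw their types independently and uniformly.

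At most $M-1$ models are live just before an admission, and the history up to that point is independent of the newcomer's type. Each follower is therefore fresh with conditional probability at least $1/M$. So for some fixed sequence of types, all followers are fresh with probability at least $M^{-K}$.

On that event, every group is sealed. Apply Lemma A.3 with $p=M^{-K}$ and $\rho=m=1$. Its condition on $\delta$ holds because $M^K\ge6$.

*Part (b).* Take $n=3M$ and $H=1$, again with single followers as groups. Let the followers cycle through the types in rounds of length $n$.

In a complete round, at most $M$ followers can meet an earlier model of their type, since that model must be live when the round begins. At most $M$ can meet a later model of their type, since they must remain live past the end of the round. Thus at least $n/3$ followers of the round are sealed.

Complete rounds contain at least half of all followers. Apply Lemma A.3 with $p=m=1$ and $\rho=1/6$.

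*Part (c).* Take $n=M$ and $H=1+\lceil\log_2(4M)\rceil$, so that $e^H=M^{O(1)}$. Let the followers cycle through the types in rounds of length $M$. Give the $t$th follower of each type depth

$$H-\min\{H-1,\nu_2(t)\},$$

where $\nu_2(t)$ is the exponent of $2$ in $t$.

Let $\mathcal W$ consist of all sets of at most $4M$ successive followers of one type. Each such set is a group. Indeed, it contains at most one index divisible by $2^{H-1}$, and between two integers with equal $\nu_2$ lies one with larger $\nu_2$. We have $K'\le|\mathcal W|\le4MK'$, and each follower appears in at most $m=16M^2$ groups.

Some type is absent at the start of each round, so each of the $J=\lfloor K'/M\rfloor$ complete rounds contains a fresh follower. A fresh follower begins a segment of followers of its type. The segment ends just before the next fresh follower of that type, or at the end of the stream. No member of a segment is ever live with a model of the same type outside it.

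There are at least $J$ such segments. They are disjoint and have total size at most $K'\le2MJ$, so at most $J/2$ of them have more than $4M$ members. Hence at least $J/2\ge K'/(4M)$ groups of $\mathcal W$ are sealed in every run.

Apply Lemma A.3 with $p=1$ and $\rho=1/(16M^2)$. Its condition on $\delta$ holds because $(96M^2)^4\le M^{36}$. ∎

#### A.2.4 Proof of Corollary 3.4

For (i), $K\ge K_0$ implies $K\ge\max\{6M,d\}$. Then $\delta\le M^{-8K}$ gives $Kd\le1/\delta$, so $\log(Kd/\delta)\le2\log(1/\delta)$. Combine Theorem 3.1 with Theorem 3.3(a).

For (ii), note that $e^{2B/q}\le\Gamma_M\le2de^{2B/q}$. The lower bound is Theorem 3.3(c). The upper bound is Proposition 3.2(ii) with $k=q$ when $s\ge2$, and Theorem 3.1 when $K\ge K_0$. ∎
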